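# Stability Enforcing Priors for Bayesian Channel Selection in Remote State Estimation of Gauss-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports on an unstable Gauss-Markov process over one of $M$ lossy channels with unknown reception probabilities, and the channel is chosen by posterior sampling. We ask which priors make this work. We show that Thompson sampling is stable with logarithmic estimation regret on the largest possible set of channels, boundary cases aside, if and only if its prior has two properties. The support must begin exactly at the critical reception probability of the plant, and the prior must be flat there, in a sense that excludes every power law. The prior must therefore rule out non-stabilizing channels, even when such channels are present. For flat priors whose support begins lower, and for all priors of full support, we find the exact exponential growth rate of the expected error covariance. The same rate holds for the optimistic and stability-aware variants of Thompson sampling.

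## I. Introduction

A remote estimator that receives local state estimates over one Bernoulli channel is stable exactly when the reception probability exceeds a critical value $\theta_c$, which is set by the plant [2], [3]. Leong, Quevedo and Liu [1] studied the case of $M$ channels with unknown reception probabilities. They applied Thompson sampling (TS) and optimistic Bayesian sampling (OBS) [4], and proposed stability-aware Bayesian sampling (SBS), which withholds optimism from channels that appear to lie below $\theta_c$. All three algorithms start from the uniform prior.

The other natural place to put knowledge of $\theta_c$ is the prior itself. In this paper we ask how stability depends on the prior, and which priors give both the largest stability region and logarithmic regret.

For bounded rewards, TS with the uniform prior is asymptotically optimal [5], [6], and its age-of-information regret is logarithmic [7]. The effect of the prior on classical regret is studied in [8]–[10], and misspecified priors are studied in [11]. In linear quadratic control, the prior has been restricted to a set of models with a stability property, which is assumed to contain the true model [12]. Fan and Glynn [13] showed that a few misleading early observations give optimized bandit algorithms heavy regret tails. Such rare events are decisive here, because the cost grows exponentially during a run of losses.

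The closest earlier results are [1, Theorems 2 and 4]. They state that one stabilizing channel suffices for stability and logarithmic regret under the uniform prior. We will see that they do not hold in that generality (Remark 1).

*Summary of contributions*: Let $[a,1]$ be the support of the prior.

- For flat priors with $a\le\theta_c$, and for all priors with $a=0$, we find the exact growth rate of the expected error covariance under TS, OBS and SBS (Theorem 1). For flat priors with $0<a\le\theta_c$, we also determine the stability region up to its boundary (Theorem 2).
- We prove that TS has logarithmic estimation regret on this region, which allows non-stabilizing channels (Theorem 3).
- We characterize the priors for which TS succeeds on the largest possible region. They are exactly the flat priors with $a=\theta_c$. Every other prior fails even to give sublinear regret somewhere in that region (Theorem 4).

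Section II sets out the model and Section III the algorithms. Section IV treats stability, and Section V treats regret and the characterization. Section VI evaluates the results on examples, and Section VII concludes.

*Notation*: We write $\rho(\cdot)$ for the spectral radius, $\mathbb 1(\cdot)$ for an indicator, and $x^+=\max(x,0)$. The Bernoulli relative entropy is $d(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. The letters $b$ and $B$ denote positive constants, independent of time, that may change from line to line.

## II. System Model

We use the model of [1]. The plant is $x_{k+1}=Ax_k+w_k$, with measurements $y_k=Cx_k+v_k$ and Gaussian noise covariances $Q$ and $R>0$. The pair $(A,C)$ is observable and $(A,Q^{1/2})$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\overline P$. We put
$$\lambda\triangleq\rho(A)^2>1,\qquad \theta_c\triangleq1-1/\lambda .$$

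There are $M\ge2$ independent i.i.d. Bernoulli channels, with unknown and distinct reception probabilities $\theta_m\in(0,1)$. Write
$$q_m\triangleq1-\theta_m,\qquad \bar q\triangleq(q_1\cdots q_M)^{1/M}.$$
The best channel is $m^*$, with parameters $\theta^*$ and $q^*$.

In slot $k$, a channel $m_k$ is chosen using the history $\mathcal F_{k-1}$ and independent randomization, and its outcome $\gamma_k\in\{0,1\}$ is observed. We regard each channel's sequence of outcomes as drawn in advance, with the $n$th use revealing the $n$th entry. After $k$ slots, channel $m$ has $S_{m,k}$ successes and $F_{m,k}$ losses in $N_{m,k}$ uses. Let $N_{\rm sub}(k)=k-N_{m^*,k}$.

Let $\tau_k$ be the number of consecutive losses ending at slot $k$, with $\tau_0=0$. The remote error covariance is $P_k=h^{\tau_k}(\overline P)$, where $h(X)=AXA^\top+Q$. The estimator is *stable* if $\sup_k\operatorname{tr}\mathbb E[P_k]<\infty$. The estimation regret is
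$$\mathrm{regret}^E(T)\triangleq\sum_{k=1}^T\operatorname{tr}\big(\mathbb E[P_k]-\mathbb E[P_k^*]\big),$$
where $P_k^*$ results from always using $m^*$.

### A. Preliminaries

**Lemma 1.** Let $f_j=\operatorname{tr}h^j(\overline P)$ and $\mu>\lambda$.

(i) We have $0<f_0<f_1\le f_2\le\cdots$ and $b\lambda^j\le f_j\le B\mu^j$.

(ii) If $\mu q^*<1$, then every algorithm satisfies
$$b\,\mathbb E[N_{\rm sub}(T)]\le \mathrm{regret}^E(T)\le B\sum_{k=0}^{T-1}\mathbb E\big[\mu^{\tau_k}\mathbb 1(m_{k+1}\ne m^*)\big].$$

*Proof.* (i) Monotonicity is [1, Lemma 1], and $\overline P\neq0$ because $R>0$ and $Q\neq 0$. The upper bound follows from Gelfand's formula. If $n$ is the state dimension, controllability gives $h^n(\overline P)\ge bI$. Hence $f_j\ge b\operatorname{tr}(A^{j-n}(A^{j-n})^\top)\ge b\lambda^{j-n}$ for $j\ge n$.

(ii) Compare following the algorithm for $k$ slots with following it for $k-1$ slots, using $m^*$ afterwards in both cases. A loss in slot $k$ affects the cost only until the next success. Summing these differences over $k$ gives
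$$\mathrm{regret}^E(T)=\sum_{k=1}^T\mathbb E\Big[(\theta^*-\theta_{m_k})\sum_{i=0}^{T-k}(q^*)^i\,(f_{\tau_{k-1}+1+i}-f_i)\Big].$$
The inner sum lies between $f_1-f_0$ and $B\mu^{\tau_{k-1}}$. ∎

Let $\mathbb P_0$ be the law of the selections when every packet is reported lost. Then
$$\mathbb P(\tau_k=k)=\mathbb E_0\Big[\prod_m q_m^{N_{m,k}}\Big].\tag{1}$$
This gives a simple benchmark.

**Lemma 2.** If an algorithm treats the channel labels symmetrically, then $\operatorname{tr}\mathbb E[P_k]\ge b(\lambda\bar q)^k$. If $\lambda\bar q>1$, then no algorithm is stable for all relabelings of $\boldsymbol\theta$.

*Proof.* By the AM–GM inequality, the average of (1) over the $M!$ relabelings is at least $\bar q^k$. Apply Lemma 1(i). ∎

Apart from boundary cases, the largest region one can hope for without knowledge of the labels is therefore
$$\mathcal G\triangleq\{\boldsymbol\theta:\ \lambda\bar q<1,\ \ \theta_m\neq\theta_c\text{ for all }m\}.$$
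Cycling through the channels is stable on $\mathcal G$, but has linear regret.

## III. Sampling Algorithms with General Priors

### A. Thompson Sampling and Its Variants

Throughout, a *prior* is an atomless probability measure $\nu$ whose support is an interval $[a,1]$ with $0\le a<1$. We call $a$ its *edge*. As in [1], the same prior is used independently for every channel. The posterior after $S$ successes and $F$ losses is
$$\nu_{S,F}(dx)\propto x^S(1-x)^F\,\nu(dx).$$
We also allow real $F\ge0$ in this formula.

> **Algorithm 1** Bayesian channel selection with prior $\nu$
>
> For $k=1,2,\dots$:
> 1. For each $m$, draw $X_m$ from the posterior of channel $m$, and let $\bar X_m$ be the posterior mean.
> 2. Form an index $\hat\theta_m$. TS uses $X_m$. OBS uses $\max(X_m,\bar X_m)$. SBS uses the OBS index if $\bar X_m>\theta_c$, and the TS index otherwise.
> 3. Use a channel with the largest index, breaking ties uniformly. Observe $\gamma_k$ and update that channel's counts.

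The uniform prior gives Algorithms 2–4 of [1].

**Lemma 3.** Fix $a\le y<y'<1$. Let $\hat\theta$ be any of the three indices, for a channel with $S$ successes in $N$ uses.

(i) If $S\le yN$, then $\mathbb P(\hat\theta\ge y')\le Be^{-bN}$.

(ii) If $S\ge y'N$, then $\mathbb P(\hat\theta\le y)\le Be^{-bN}$.

*Proof.* Put $y''=(y+y')/2$. In case (i), the log-likelihood has derivative
$$\frac{S-Nx}{x(1-x)}\le-4N(x-y),\qquad x>y.$$
So the likelihood on $[y',1]$ is at most $e^{-bN}$ times its minimum on $[y,y'']$. This gives $\nu_{S,F}([y',1])\le e^{-bN}/\nu([y,y''])$. The same bound with $y''$ in place of $y'$ shows that the posterior mean is below $y'$ for all large $N$.

For (ii), argue symmetrically with the interval $[y'',y']$, and note that each index is at least the sample. ∎

### B. Flat Priors

Define
$$\phi(t)\triangleq\int(1-x)^t\,\nu(dx),\qquad t\ge0 .$$
For integer $t$, this is the prior probability that a channel loses $t$ packets in a row. By Hölder's inequality, $\log\phi$ is convex.

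**Definition 1.** A prior is *flat* if, for every $\epsilon\in(0,1)$,
$$\frac{\phi((1-\epsilon)t)\,\phi((1+\epsilon)t)}{\phi(t)^2}\to\infty\quad\text{as }t\to\infty .$$

The word refers to a density that vanishes to infinite order at the edge, and not to a uniform density. If the density is asymptotic to a multiple of $(x-a)^{\alpha-1}$, then $\phi(t)$ is asymptotic to a multiple of $(1-a)^tt^{-\alpha}$, and the prior is not flat. In particular, no truncated beta prior is flat.

For an example of a flat prior, let $Z$ be standard normal and take the law of
$$1-(1-a)\exp\big(-1/(2Z^2)\big).\tag{2}$$
The Laplace transform of the Lévy distribution gives $\phi(t)=(1-a)^te^{-\sqrt t}$, so Definition 1 holds.

### C. Deficits

Let $a>0$ and $\sigma=(1-a)/a$. Define the *deficit* of channel $m$ by
$$D_{m,k}\triangleq F_{m,k}-\sigma S_{m,k}=N_{m,k}-S_{m,k}/a .$$
When all channels look poor, a flat prior makes the sampler choose a channel of nearly smallest deficit. The deterministic rule of minimizing this quantity is known as a satisficing heuristic [14]. Here it emerges from the prior, with the following consequence.

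**Lemma 4.** Let $\nu$ be flat with $a>0$, and let $\epsilon\in(0,1)$. Under TS, OBS and SBS there are events $\mathcal E_k$ with $\frac1k\log\mathbb P(\mathcal E_k^c)\to-\infty$, such that the following holds for large $k$. On $\mathcal E_k$, some integer $H\in[0,k]$ satisfies
$$\max_{0\le t\le k}D_{m,t}\ge H\quad\text{and}\quad D_{m,k}\le H+3\epsilon k\qquad\text{for all }m.\tag{3}$$

*Proof.* *Comparison of two channels*: Consider two channels, each used at most $k$ times. Denote their counts by $(S,F)$ and $(S',F')$, and their samples by $X$ and $X'$. Suppose their deficits satisfy $D\ge(D')^++\epsilon k$. Put
$$u=\epsilon k/4,\qquad v=D-u,\qquad t=D-2u,$$
and let $Y_D\sim\nu_{0,D}$ and $Y_t\sim\nu_{0,t}$ be independent.

The density of $X$ relative to $Y_D$ is proportional to $(x(1-x)^\sigma)^S$, which is nonincreasing on $[a,1]$. So $X$ is stochastically smaller than $Y_D$.

The density of $X'$ relative to $Y_t$ has logarithmic derivative
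$$\frac1{1-x}\Big[t-D'-\frac{S'(x-a)}{ax}\Big].$$
Since $t-D'\ge\epsilon k/2$ and $S'\le k$, this is nonnegative for $a\le x< a'\triangleq\min(1,a+\epsilon a^2/2)$. So $X'$ is stochastically larger than $Y_t$ conditioned on $Y_t\le a'$. This conditioning event has probability at least $\nu([a,a'])$. Hence the two indices satisfy
$$\mathbb P(\hat\theta\ge\hat\theta')\le\frac{\mathbb P(Y_D\ge Y_t)+\mathbb P(\mathbb E[Y_D]\ge Y_t)}{\nu([a,a'])}.$$

Both terms in the numerator are at most $\phi(v)^2/(\phi(t)\phi(D))$. For the first, use $(1-x)^D(1-x')^t\le(1-x)^v(1-x')^v$ for $x\ge x'$. For the second, note that $1-\mathbb E[Y_D]=\phi(D+1)/\phi(D)$. Markov's inequality for $(1-Y_t)^u$, followed by log-convexity, gives
$$\mathbb P(\mathbb E[Y_D]\ge Y_t)\le\frac{\phi(v)}{\phi(t)}\Big(\frac{\phi(D)}{\phi(D+1)}\Big)^u\le\frac{\phi(v)}{\phi(t)}\cdot\frac{\phi(v)}{\phi(D)}.$$

Now $3\epsilon k/4\le v\le k$, so $u\ge\epsilon v/4$. Log-convexity then gives
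$$\phi(t)\phi(D)\ge\phi((1-\epsilon/4)v)\,\phi((1+\epsilon/4)v).$$
By flatness, $\mathbb P(\hat\theta\ge\hat\theta')\le\eta_k$ for a sequence $\eta_k\to0$ that does not depend on the counts.

*Counting mistakes*: Call a slot $i\le k$ a mistake if
$$D_{m_i,i-1}\ge\big(\min_mD_{m,i-1}\big)^++\epsilon k .$$
Given the past, a mistake has probability at most $M\eta_k$. Let $\mathcal E_k$ be the event of at most $\epsilon k$ mistakes. A union bound gives $\mathbb P(\mathcal E_k^c)\le2^k(M\eta_k)^{\epsilon k}$ for large $k$.

Take $H=\lfloor\max_{0\le i\le k}\min_mD_{m,i}\rfloor$. The first part of (3) is immediate. Initially, and after any use that is not a mistake, a channel's deficit is below $H+\epsilon k+2$. Each mistake raises it by at most one. This gives the second part once $\epsilon k\ge2$. ∎

## IV. Stability of Remote State Estimation with General Priors

For $\mu>1$ define
$$\Lambda(\mu)\triangleq\max\Big\{0,\ \log(\mu\bar q),\ \max_m\big[d(a,1-1/\mu)-d(a,\theta_m)\big]\Big\}.$$
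We will use the identity
$$d(y,1-1/\mu)-d(y,\theta_m)=y\log\frac{\theta_m}{1-1/\mu}+(1-y)\log(\mu q_m).\tag{4}$$
We start with an upper bound.

**Lemma 5.** Let $\nu$ be flat with $a>0$. Under TS, OBS and SBS, for every $\mu>1$,
$$\limsup_{k\to\infty}\tfrac1k\log\mathbb E[\mu^{\tau_k}]\le\Lambda(\mu).$$

*Proof.* Let $W_m(n)$ be the deficit of channel $m$ after its first $n$ uses. The $W_m$ are independent random walks, with step $+1$ for a loss and $-\sigma$ for a success.

Put $r=\Lambda(\mu)$ and $z_m=\mu q_me^{-r}$. Then $\prod_mz_m\le1$. By (4), the inequality $r\ge d(a,1-1/\mu)-d(a,\theta_m)$ is equivalent to $e^{-r}\theta_mz_m^\sigma\le1-1/\mu$. Also $e^{-r}q_m/z_m=1/\mu$. Therefore
$$e^{-rn}z_m^{-W_m(n)}\ \text{ is a nonnegative supermartingale starting at }1.\tag{5}$$

Fix $\epsilon\in(0,1)$. Let $\mathcal B_m(n,j,H)$ be the event that uses $n+1,\dots,n+j$ of channel $m$ are losses, and that
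$$\max_{i\le n+j}W_m(i)\ge H,\qquad W_m(n+j)\le H+3\epsilon k .$$
We claim that
$$\mu^j\,\mathbb P(\mathcal B_m(n,j,H))\le e^{r(n+j)}z_m^H\max(1,z_m)^{3\epsilon k}.\tag{6}$$
The $j$ losses are independent of the first $n$ outcomes, and contribute the factor $(\mu q_m)^j=e^{rj}z_m^j$ to the left side. For the first $n$ outcomes there are two cases.

- If $z_m\ge1$, the event requires $W_m(n)\le H+3\epsilon k-j$. By (5) and Markov's inequality, this has probability at most $e^{rn}z_m^{H+3\epsilon k-j}$.
- If $z_m<1$, the event requires $\max_{i\le n}W_m(i)\ge H-j$. By (5), $r\ge0$ and the maximal inequality, this has probability at most $e^{rn}z_m^{H-j}$.

This proves (6).

On $\mathcal E_k$, take $H$ from Lemma 4, $n_m=N_{m,k-\tau_k}$ and $j_m=N_{m,k}-n_m$. Then every $\mathcal B_m(n_m,j_m,H)$ occurs, $\sum_mj_m=\tau_k$, and $\sum_m(n_m+j_m)=k$. For fixed values of these $2M+1$ integers, the $M$ events are independent. We multiply (6) over $m$ and sum over the possible values to obtain
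$$\mathbb E[\mu^{\tau_k}]\le(k+1)^{2M+1}e^{rk}\prod_m\max(1,z_m)^{3\epsilon k}+\mu^k\,\mathbb P(\mathcal E_k^c).$$
Let $k\to\infty$ and then $\epsilon\to0$. ∎

**Theorem 1.** Let $a\le\theta_c$. Under i) TS, ii) OBS, and iii) SBS, every prior with edge $a$ satisfies
$$\liminf_{k\to\infty}\tfrac1k\log\operatorname{tr}\mathbb E[P_k]\ \ge\ \max\Big\{0,\ \log(\lambda\bar q),\ \max_m\big[d(a,\theta_c)-d(a,\theta_m)\big]\Big\}.\tag{7}$$
If the prior is flat, or if $a=0$, then the limit exists and equals the right side.

*Proof.* *Upper bound*: Since $\tau_k\le k$, Lemma 1 gives $f_{\tau_k}\le B(\mu/\lambda)^k\lambda^{\tau_k}$ for every $\mu>\lambda$. It thus suffices to bound $\mathbb E[\lambda^{\tau_k}]$. For a flat prior with $a>0$, use Lemma 5. For $a=0$, the right side of (7) is $(\log(\lambda\max_mq_m))^+$, and we use $\mathbb P(\tau_k\ge j)\le(\max_mq_m)^j$.

*Lower bound*: The first two terms come from $f_j\ge f_0$ and Lemma 2. For the third, let $w$ be a channel with $d(a,\theta_w)<d(a,\theta_c)$. This forces $a<\theta_c$. Fix $a<y'<y<\theta_c$ and $\eta\in(0,1)$.

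By Lemma 3 there is an integer $L$ with the following property. Suppose each channel other than $w$ has $L$ losses and no successes, while $w$ has at least $L$ uses and success frequency at least $y$. Then, with probability at least $1-\eta$, only the index of $w$ exceeds $y'$, so $w$ is selected.

All posteriors have support $[a,1]$, so every channel always has a positive probability of being selected. Hence, with some probability $p_0>0$, the first $ML$ slots consist of $L$ successes on $w$ and $L$ losses on each other channel.

Call a binary word of length $n$ *admissible* if it has $s=\lceil yn\rceil$ ones and every prefix has a fraction at least $y$ of ones. Given the initial segment above, the next $n$ slots all use $w$ and produce a given admissible word with probability at least $(1-\eta)^n\theta_w^sq_w^{n-s}$. If the last one of the word is in position $i$, then $\tau_{ML+n}=n-i$, and
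$$\lambda^{n-i}\theta_w^sq_w^{n-s}=\Big(\frac{\theta_w}{\theta_c}\Big)^s(\lambda q_w)^{n-s}\cdot\theta_c^s(1-\theta_c)^{i-s}.\tag{8}$$
The last factor is the probability that an i.i.d. Bernoulli$(\theta_c)$ sequence begins with the first $i$ letters of the word.

Since $\theta_c>y$, such a sequence keeps all of its prefix frequencies at least $y$ with some probability $p_1>0$. On this event its $s$th one occurs at a position $i$ with $y(i-1)\le s-1<yn$, so $i\le n$. Padding its first $i$ letters with zeros gives an admissible word. The last factors in (8) therefore sum to at least $p_1$ over admissible words, and
$$\mathbb E[\lambda^{\tau_{ML+n}}]\ge p_0p_1(1-\eta)^n(\theta_w/\theta_c)^s(\lambda q_w)^{n-s}.$$
By (4), the growth rate is at least $\log(1-\eta)+d(y,\theta_c)-d(y,\theta_w)$. Let $\eta\to0$ and $y\downarrow a$. ∎

**Remark 1.** For the uniform prior, Theorem 1 gives exponential growth whenever some $\theta_m<\theta_c$. Theorems 2 and 4 of [1] therefore need more than $\theta^*>\theta_c$. Their proofs insert the unconditional reception probability into the recursion [1, Eq. (6)] for $\mathbb E[P_k]$. That step is valid when the selected channel is independent of $P_k$. For a learning algorithm, poor selections and large covariances occur together.

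A zero growth rate does not by itself imply stability. For that we use the strict conditions
$$\lambda\bar q<1,\qquad d(a,\theta_m)>d(a,\theta_c)\quad\text{for all }m.\tag{9}$$

**Theorem 2.** Let $\nu$ be flat with $0<a\le\theta_c$, and suppose (9) holds. Then the estimator is stable under i) TS, ii) OBS, and iii) SBS.

We first outline the proof. Lemma 5 disposes of runs of losses whose length is comparable to the elapsed time. A shorter run cannot spoil the record of a heavily used stabilizing channel. During such a run, a non-stabilizing channel competes only while its deficit is small, and a Lyapunov function accounts for those uses.

*Proof.* Call a channel *good* if $\theta_m>\theta_c$, and *bad* otherwise. By (9), $m^*$ is good. Since $d(a,\cdot)$ increases on $[a,1)$, every bad channel has $\theta_m<a$.

By continuity, we can choose $\lambda<\mu_0<\mu_1<\mu_2$ with $\Lambda(\mu_2)=0$ and with $\mu_2q_m<1$ for all good $m$. Choose $\eta\in(0,q^*/3)$ so small that $\theta_m+\eta<a$ for all bad $m$, and
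$$y\triangleq\min_{m\text{ good}}\theta_m-3\eta>a,\qquad \mu_0q^*\omega<1,\quad\text{where }\ \omega\triangleq\frac{q^*+3\eta}{q^*-3\eta}.$$
Put $\delta=\eta/(2M)$.

*Regular times*: Call a time $s$ *regular* if some good channel $g$ has $N_{g,s}\ge s/M$ and success frequency within $\eta$ of $\theta_g$. We claim that
$$\mathbb P(s\text{ is not regular})\le Be^{-bs}.\tag{10}$$
By Hoeffding's inequality and a union bound over the number of uses, the most used channel has frequency within $\eta$ of its mean, except with probability $Be^{-bs}$. If that channel is bad, its deficit is then at least $\beta s$, for a constant $\beta\in(0,1)$.

Apply Lemma 4 with $\epsilon=\beta/6$. On $\mathcal E_s$, such a deficit forces $H\ge\beta s/2$, and hence $\sup_nW_{m^*}(n)\ge\beta s/2$. By (5) with $\mu=\mu_2$ and $r=0$, this has probability at most $(\mu_2q^*)^{\beta s/2}$. This proves (10).

Let $\mathcal X_k$ be the event that $\tau_k>\delta k$ or that some $s\in[k/2,k]$ is not regular. Then
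$$\mathbb E[\mu_0^{\tau_k}\mathbb 1(\mathcal X_k)]\le Be^{-bk}.\tag{11}$$
Indeed, Lemma 5 gives $\mathbb E[\mu_2^{\tau_k}]=e^{o(k)}$. On the first part of $\mathcal X_k$, we have $\mu_0^{\tau_k}\le(\mu_0/\mu_2)^{\delta k}\mu_2^{\tau_k}$. On the second part, use (10) and Hölder's inequality with exponent $\log\mu_2/\log\mu_0$.

*A Lyapunov function*: For a constant $L>0$ chosen below, define
$$V_t\triangleq\prod_{m\text{ bad}}(\mu_1q_m)^{(L+1-D_{m,t})^+},\qquad V^*\triangleq\prod_{m\text{ bad}}\ \sup_{n\ge0}\,(\mu_1q_m)^{L+1-W_m(n)} .$$
Bad channels have $\mu_1q_m>1$. So $1\le V_t\le V^*$, and a loss never increases $V_t$. By (5),
$$\mathbb P\big(\sup_n(\mu_2q_m)^{-W_m(n)}\ge x\big)\le1/x .$$
Since $\mu_1<\mu_2$ and the walks are independent, $V^*$ has a finite moment of some order greater than one.

Let $\mathcal L_{s,j}$ be the event that slots $s+1,\dots,s+j$ are all lost. We claim that there are $L$, $s_0$ and $\kappa<1$ with the following property. If $s\ge s_0$ is regular and $j\le2\delta s$, then on $\mathcal L_{s,j}$,
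$$\mathbb E\big[\mu_0(1-\gamma_{s+j+1})V_{s+j+1}\,\big|\,\mathcal F_{s+j}\big]\le\kappa V_{s+j}.\tag{12}$$
Consider the ratio of the left side to $V_{s+j}$, conditioned further on the selected channel $m$.

- If $m$ is good, the ratio is $\mu_0q_m<\mu_0/\mu_1$.
- If $m$ is bad with deficit at most $L$, a loss divides $V$ by $\mu_1q_m$. The ratio is then $\mu_0/\mu_1$.
- If $m$ is bad with deficit above $L$, the ratio is at most $\mu_0$.

In the third case, $m$ has more than $L$ uses and frequency below $a$. Meanwhile $j\le\eta N_{g,s}$, so $g$ still has frequency at least $\theta_g-2\eta$. Comparing both indices with $y$ by Lemma 3, the third case has probability at most $B(e^{-bL}+e^{-bs_0})$, where $b$ and $B$ do not depend on $L$ or $s_0$. Taking $L$ and $s_0$ large gives (12).

*Conclusion*: Iterating (12) gives $\mu_0^j\,\mathbb P(\mathcal L_{s,j}\mid\mathcal F_s)\le\kappa^jV_s$ for the same $s$ and $j$. For $k\ge2s_0$ and outside $\mathcal X_k$, the time $s=k-\tau_k$ is regular, $s\geq s_0$, and $\tau_k\le2\delta s$. With (11), we obtain
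$$\mathbb E[\mu_0^{\tau_k}]\le Be^{-bk}+\mathbb E[V^*]\sum_{j\ge0}\kappa^j .$$
Stability follows from Lemma 1(i). ∎

**Remark 2.** For $0<a<\theta_c$, let $\theta_-<a$ solve $d(a,\theta_-)=d(a,\theta_c)$. Up to boundary cases, a flat prior is stable exactly when $\lambda\bar q<1$ and no channel lies in the band $(\theta_-,\theta_c)$. Channels below the band are tolerated, because they too rarely build up a misleadingly good record. The band shrinks to nothing as $a\uparrow\theta_c$.

## V. Performance Bounds

This section concerns TS. We need to count sub-optimal selections conditionally on the outcomes of the sub-optimal channels, because those outcomes also determine $V^*$. The counting follows the method of Agrawal and Goyal [5].

**Lemma 6.** Suppose $\theta^*>a$, and let $\mathcal Y$ be the $\sigma$-field generated by the outcome sequences of all sub-optimal channels. Under TS there is a random variable $K\ge0$ such that
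$$N_{\rm sub}(T)\le B\log T+K\quad\text{for all }T\ge1,$$
and $\mathbb E[K\mid\mathcal Y]$ has finite moments of all orders.

*Proof.* Fix $\max(a,\max_{m\ne m^*}\theta_m)<y'<y<\theta^*$. For $m\ne m^*$, let $n_m$ be the last $n$ such that the first $n$ outcomes of channel $m$ contain more than $y'n$ successes, or $0$ if there is none. Each $n_m$ is $\mathcal Y$-measurable and has an exponential tail.

Let $B_1$ be a large constant. Every use of a channel $m\ne m^*$ in a slot $t$ falls into at least one of three classes.

1. $N_{m,t-1}\le n_m+B_1\log t$. Up to time $T$, there are at most $n_m+B_1\log T+1$ such uses of $m$.
2. $N_{m,t-1}>n_m+B_1\log t$, and the sample of $m$ exceeds $y$. By Lemma 3, this has probability at most $Bt^{-2}$ given $\mathcal Y$.
3. All samples in slot $t$ are at most $y$.

Let $K$ be $\sum_{m\neq m^*}(n_m+1)$ plus the number of slots in classes 2 and 3 over the infinite horizon. It remains to bound the conditional mean of the number in class 3 by a constant.

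Let $\ell_n$ be the likelihood of the first $n$ outcomes of $m^*$, and let $p_n$ be the corresponding posterior mass of $(y,1]$. Condition on all outcome sequences. Consider the slots in which $m^*$ has been used $n$ times and all other samples are at most $y$. In each of them, the sample of $m^*$ exceeds $y$ with probability $p_n$, and then $m^*$ is used. So these slots include at most $(1-p_n)/p_n$ of class 3 on average.

Take a compact interval $I\subset(y,\theta^*)$ of positive length. By Jensen's inequality,
$$\frac{1-p_n}{p_n}\le\frac1{\nu(I)^2}\int_{[a,y]}\int_I\frac{\ell_n(v)}{\ell_n(u)}\,\nu(du)\,\nu(dv).$$
Uniformly over $v\le y$ and $u\in I$,
$$\mathbb E\Big[\frac{\ell_n(v)}{\ell_n(u)}\Big]=\Big(1-\frac{(u-v)(\theta^*-u)}{u(1-u)}\Big)^n\le e^{-bn}.$$
This is summable in $n$, and $p_n$ is independent of $\mathcal Y$. Hence $\mathbb E[K\mid\mathcal Y]\le B+\sum_{m\ne m^*}n_m$. ∎

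**Theorem 3.** Let $\nu$ be flat with $0<a\le\theta_c$, and suppose (9) holds. Then under TS,
$$\mathrm{regret}^E(T)=\Theta(\log T).$$

*Proof.* *Upper bound*: We keep the notation of the proof of Theorem 2. By Lemma 1(ii) and (11),
$$\mathrm{regret}^E(T)\le B+B\sum_{s_0\le s<T}\mathbb E[\mathbb 1(s\text{ regular})\,G_s],\tag{13}$$
where
$$G_s\triangleq\sum_{0\le j\le2\delta s}\mu_0^j\,\mathbb P(\mathcal L_{s,j},\ m_{s+j+1}\ne m^*\mid\mathcal F_s).$$

Let $p_{s,i}$ be the probability of a sub-optimal selection when the counts are those at time $s$, with $i$ further losses added to $m^*$. Split $G_s$ according to the slot $s+i+1$ of the first sub-optimal selection after $s$. This requires $i$ losses on $m^*$ followed by a sub-optimal selection, which has probability at most $(q^*)^ip_{s,i}$.

Given that event, the term $j=i$ contributes $\mu_0^i$. By (12), a term $j>i$ contributes at most $\mu_0^{i+1}\kappa^{j-i-1}V_s$. So for regular $s\ge s_0$,
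$$G_s\le BV_s\sum_{0\le i\le2\delta s}(\mu_0q^*)^i\,p_{s,i}.\tag{14}$$

Suppose in addition that $N_{\rm sub}(s)<s/M$. Then the channel $g$ in the definition of regularity is $m^*$. Let $(S,F)$ be its counts at time $s$. For $s_0$ large and $i\le2\delta s$, Lemma 3 gives
$$\nu_{S,F}([0,\theta^*+3\eta])\ge\tfrac12,\qquad \nu_{S,F+i}([0,\theta^*-3\eta])\le Be^{-bs}.$$
By the first inequality, for $x\ge\theta^*-3\eta$,
$$\frac{d\nu_{S,F+i}}{d\nu_{S,F}}(x)=\frac{(1-x)^i}{\int(1-u)^i\,\nu_{S,F}(du)}\le2\omega^i .$$
The other posteriors are the same in $p_{s,i}$ and $p_{s,0}$. Therefore $p_{s,i}\le2\omega^ip_{s,0}+Be^{-bs}$.

If instead $N_{\rm sub}(s)\ge s/M$, we use $p_{s,i}\le1$. Since $\mu_0q^*\omega<1$, in both cases (14) gives
$$G_s\le BV_s\big[p_{s,0}+e^{-bs}+\mathbb 1(N_{\rm sub}(s)\ge s/M)\big].$$

As $V_s$ is $\mathcal F_s$-measurable, $\mathbb E[V_sp_{s,0}]=\mathbb E[V_s\mathbb 1(m_{s+1}\ne m^*)]$. By Lemma 6, $N_{\rm sub}(s)\ge s/M$ holds for at most $B(1+K)$ values of $s$. Substituting in (13), and using $V_s\le V^*$ and Lemma 6 again, yields
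$$\mathrm{regret}^E(T)\le B\,\mathbb E\big[V^*(1+\log T+K)\big].$$
Finally, $V^*$ is $\mathcal Y$-measurable, so $\mathbb E[V^*K]=\mathbb E[V^*\,\mathbb E[K\mid\mathcal Y]]$. This is finite by Hölder's inequality. The regret is thus $O(\log T)$.

*Lower bound*: Fix $m\ne m^*$. Let $\mathbb E'$ denote expectation when $\theta_m$ is replaced by some $\theta'\in(\theta^*,1)$. By [15, Eq. (10)], every algorithm satisfies
$$\mathbb E[N_{m,T}]\,d(\theta_m,\theta')\ge\Big(1-\frac{\mathbb E[N_{m,T}]}T\Big)\log\frac T{T-\mathbb E'[N_{m,T}]}-\log2 .$$
Lemma 6 applies to both channel vectors, so $\mathbb E[N_{m,T}]$ and $T-\mathbb E'[N_{m,T}]$ are $O(\log T)$. Hence $\mathbb E[N_{m,T}]=\Omega(\log T)$, and Lemma 1(ii) finishes the proof. ∎

We can now answer the question posed in the introduction.

**Theorem 4.** For TS with a prior $\nu$ of edge $a$, the following are equivalent.

(i) For every $\boldsymbol\theta\in\mathcal G$, the estimator is stable and $\mathrm{regret}^E(T)=\Theta(\log T)$.

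(ii) For every $\boldsymbol\theta\in\mathcal G$, $\mathrm{regret}^E(T)=o(T)$.

(iii) The prior is flat and $a=\theta_c$.

*Proof.* When $a=\theta_c$, condition (9) says exactly that $\boldsymbol\theta\in\mathcal G$. So (iii) implies (i) by Theorems 2 and 3, and clearly (i) implies (ii).

We show that (ii) fails whenever (iii) does. On $\mathcal G$ the sequence $\mathbb E[P_k^*]$ is bounded. Exponential growth of $\operatorname{tr}\mathbb E[P_k]$ along a subsequence therefore contradicts (ii).

*The edge is too low*: Let $a<\theta_c$. Take $\theta_1\in(a,\theta_c)$, and take the other channels so close to $1$ that $\boldsymbol\theta\in\mathcal G$. Then the right side of (7) is positive.

*The edge is too high*: Let $a>\theta_c$, and take all $\theta_m\in(\theta_c,a)$, so that $\boldsymbol\theta\in\mathcal G$. If (ii) holds, then $\mathbb E[N_{\rm sub}(t)]=o(t)$ by Lemma 1(ii).

Fix $m\ne m^*$. On $[a,1)$, the ratio of the likelihood of $m$ to that of $m^*$ has logarithmic derivative at least
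$$\frac{aN_{m^*,t}-S_{m^*,t}-N_{m,t}}{x(1-x)} .$$
The numerator divided by $t$ tends to $a-\theta^*>0$ in probability. When the numerator is positive, the posterior of $m$ is stochastically larger than that of $m^*$. So $\mathbb P(m_{t+1}\ne m^*)\ge\frac12-o(1)$, which contradicts $\mathbb E[N_{\rm sub}(t)]=o(t)$.

*The prior is not flat*: Put $\psi=\log\phi$. There are $\epsilon\in(0,1)$, $\beta>0$ and arbitrarily large $t$ with
$$\psi((1+\epsilon)t)+\psi((1-\epsilon)t)-2\psi(t)\le\beta .$$
We consider only such $t$. The left side equals $\int_0^{\epsilon t}[\psi'(t+u)-\psi'(t-u)]\,du$, and the integrand is nonnegative and nondecreasing. Hence
$$\psi'(t+\epsilon t/2)-\psi'(t-\epsilon t/2)\le2\beta/(\epsilon t).$$
Let $\delta\le\epsilon/2$ and $|t'-t|\le\delta t$. The relative entropy of $\nu_{0,t'}$ with respect to $\nu_{0,t}$ is at most
$$(t'-t)\big(\psi'(t')-\psi'(t)\big)\le2\beta\delta/\epsilon .$$
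Suppose there has been no success and all loss counts are within $\delta t$ of $t$. By Pinsker's inequality, each selection probability is then within $M\sqrt{\beta\delta/\epsilon}$ of $1/M$.

Fix a vector $\mathbf q\in(0,1)^M$ with distinct entries. Its arithmetic mean exceeds $\bar q$. We can thus choose $\delta,\xi>0$ such that, in every state just described, the next packet is lost with probability at least $e^\xi\bar q$.

Put $k=\lceil Mt\rceil$ and $j=\lfloor\delta t/3\rfloor$. Let $\mathcal A$ be the event that $|N_{m,k}-k/M|\le\delta t/3$ for all $m$. Under $\mathbb P_0$ the counts are exchangeable, and $\mathcal A$ is invariant under relabeling.

If $\mathbb P_0(\mathcal A)\ge\frac12$, the AM–GM inequality gives $\mathbb P(\tau_k=k,\ \mathcal A)\ge\frac12\bar q^k$, as in Lemma 2. For large $t$, the counts stay within $\delta t$ of $t$ for $j$ more slots. So
$$\mathbb P(\tau_{k+j}=k+j)\ge\tfrac12\,\bar q^{\,k+j}e^{\xi j}.$$

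If $\mathbb P_0(\mathcal A)<\frac12$, consider a nonzero vector $v$ whose entries sum to zero. Over permutations $\pi$, the numbers $\sum_mv_{\pi(m)}\log q_m$ have mean zero and are not all equal. By compactness, their maximum is at least $b\|v\|_\infty$. Apply this in (1) with $v_m=N_{m,k}-k/M$ and use exchangeability to get
$$\mathbb P(\tau_k=k)\ge\frac1{2\,M!}\,\bar q^{\,k}e^{b\delta t/3}.$$

One of the two cases occurs for each of our values of $t$. So there is $\xi'>0$ with
$$\limsup_{k\to\infty}\tfrac1k\log\operatorname{tr}\mathbb E[P_k]\ge\log(\lambda\bar q)+\xi' .$$
The constants $\delta$, $\xi$, $b$ and $\xi'$ depend on $\mathbf q$ only through the ratios of its entries. Start with $\lambda\bar q=1$, and multiply $\mathbf q$ by a factor in $(e^{-\xi'},1)$ that makes no entry equal to $1/\lambda$. The resulting $\boldsymbol\theta$ lies in $\mathcal G$, and the right side above is positive. ∎

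**Remark 3.** The prior (2) with $a=\theta_c$ satisfies Theorem 4(iii). Every prior satisfying (iii) is misspecified whenever a non-stabilizing channel is present. It lifts the index of an apparently poor channel above $\theta_c$, whereas SBS withholds optimism from such a channel. The reason is that in a long run of losses the best channel also appears poor, and it must keep its share of the transmissions. If $\theta_c$ is slightly underestimated, Theorems 2 and 3 still apply outside the narrow band of Remark 2.

## VI. Numerical Examples

Table I evaluates Theorem 1 for the three scalar examples in [1, Table I], where $A=1.45$ and $\theta_c\approx0.524$. The entries are computed from (7), and are not simulation results.

**Table I.** Asymptotic growth factor of $\operatorname{tr}\mathbb E[P_k]$ per slot

| $\boldsymbol\theta$ | $\lambda\bar q$ | Uniform prior | Flat, $a=0.3$ | Flat, $a=\theta_c$ |
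|---|---|---|---|---|
| $(0.8,0.75,0.55,0.5)$ | 0.685 | 1.051 | 1.021 | 1 (stable) |
| $(0.7,0.6,0.5,0.4)$ | 0.916 | 1.262 | 1.085 | 1 (stable) |
| $(0.6,0.5,0.4,0.3)$ | 1.132 | 1.472 | 1.132 | 1.132 |

In the first two rows, changing only the prior turns the exponential regret of TS into logarithmic regret. In the third row no symmetric algorithm is stable, and the flat priors attain the smallest growth rate allowed by Lemma 2. The growth is carried by exponentially rare paths, so Monte Carlo averages such as those in [1] need not reveal it.

Stability is also not monotone in channel quality. For the same plant and a flat prior with $a=0.3$, the pair $\boldsymbol\theta=(0.9,0.1)$ satisfies (9) and is stable. Improving it to $(0.9,0.3)$ gives growth by a factor of about $1.108$ per slot.

## VII. Conclusion

We have characterized the priors under which Thompson sampling stabilizes a remote estimator, with logarithmic regret, on the largest possible region. They are the flat priors whose support begins at the critical reception probability. For flat priors with a lower edge, the instability has an explicit exponential rate, which the optimism of OBS and SBS does not change.

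We have not settled boundedness on the boundary of (9), and the regret results are proved for TS only. Priors that couple the channels, such as the uniform prior conditioned on $\theta^*>\theta_c$, also remain to be studied.
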